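# Sharp out-of-distribution rates for norm-bounded ReLU neural operators under periodic Whittle–Matérn shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The out-of-distribution risk bound of Lara Benitez et al. for neural operators contains a Wasserstein term that does not decrease with the number $N$ of samples. We determine what can be achieved without that term. Inputs are Whittle–Matérn fields on the $d$-dimensional torus, of smoothness $\nu$ in training and $\nu'$ in testing, with different spectral asymptotics. The target is a ReLU neural operator with biases, of fixed depth and width, with bounded weights and bounded Hilbert–Schmidt kernel norms. Two hidden layers of width seven suffice. With noiseless data, the minimax out-of-distribution error has exact order

$$(\log N)^{-\gamma},\qquad \gamma=\frac{\nu'+d/2}{\max\{d+2(\nu-\nu'),\ d\nu'/\nu\}},$$

although the in-distribution error decays algebraically. An arbitrarily small change of correlation length produces this gap. Sequential networks without skip connections have a strictly better exponent when $\nu'>\nu$. The upper bound rests on the fact that a neural operator sees high frequencies mainly through their pointwise variance.

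## 1. Introduction

Neural operators are trained on one ensemble of inputs and then used on others. Lara Benitez, Furuya, Faucher, Kratsios, Tricoche and de Hoop [1] studied this situation for the Helmholtz equation. They trained on Whittle–Matérn wave speeds and tested on fields with other correlation lengths, anisotropy and smoothness. For Lipschitz targets, they gave a high-probability out-of-distribution (OOD) bound of the form [1, Section 7]

$$\text{OOD risk}\ \lesssim\ \bar L\,\big(\text{training risk}+\varepsilon+\psi^{-1}(\log N)\big).\tag{1.1}$$

Here $\bar L$ is a product of Lipschitz constants, $\varepsilon$ bounds the Wasserstein distance between the two data laws, and $\psi$ is the small ball function of the training measure. For Whittle–Matérn fields in $L^2$, one has $\psi^{-1}(\log N)\asymp(\log N)^{-\nu/d}$ [2]. Lower bounds were left open in [1].

For a fixed test distribution, $\varepsilon$ is a constant. Thus (1.1) does not say whether the OOD error tends to zero, or how fast. We answer both questions for periodic fields, when the target belongs to the hypothesis class.

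### Our contributions

(a) For every Lipschitz activation, we bound the OOD error by a negative power of the logarithm of the in-distribution error, with no Wasserstein term (Theorem 3.1). In the general bound, the architecture enters through the same Lipschitz constant as in (1.1). That bound also holds for a fixed-frequency Helmholtz target (Proposition 3.4).

(b) For ReLU networks, we prove matching lower bounds for all learning algorithms (Theorem 4.1). With biases, skip connections worsen the exponent on smoother test fields. A stochastic depth mask leaves the exponent unchanged as long as two blocks are active. Removing the biases can change it.

(c) We also treat kernels with a fixed Lipschitz bound, as assumed in [1]. For ReLU networks with biases, we find the exact exponent for the sequential architecture. For the other architectures we prove two-sided logarithmic bounds, and show that $\psi^{-1}(\log N)$ is the exact rate at the homogeneous test medium (Theorem 4.2).

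(d) For ReLU networks with biases and $d\le3$, the OOD rate is algebraic if the two Gaussian measures are equivalent, and logarithmic otherwise (Proposition 4.3).

## 2. Networks and input distributions

Let $D=\mathbb R^d/\mathbb Z^d$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2(D)$ and $L^1(D)$ norms, and $\langle j\rangle=1+|j|$. The projection onto the frequencies $|j|\le M$ is $P_M$.

### 2.1. Hypothesis classes

Inputs and outputs are scalar fields, and hidden fields have $w$ channels. The activation $\sigma$ is $C_\sigma$-Lipschitz. Matrices $W$, integral operators $\mathcal K$ and constant biases $b$ satisfy

$$\|W\|_{\rm op}\le C_w,\qquad \|\mathcal K\|_{\rm HS}\le C_k,\qquad |b|\le C_b,$$

where $C_w,C_k>0$ and $C_b\ge0$. The architectures are those of [1].

**Standard neural operators (NO).** These have $L$ hidden layers:

$$G=(W_L+\mathcal K_L+b_L)\circ\sigma(W_{L-1}+\mathcal K_{L-1}+b_{L-1})\circ\cdots\circ\sigma(W_0+\mathcal K_0+b_0).$$

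We set $\Lambda=(C_w+C_k)^{L+1}C_\sigma^L$.

**Sequential neural operators (sNO and sNO+εI).** The input is lifted to $(a,0,\dots,0)$ and passed through the blocks

$$(Z\,\mathrm I+X_\ell f_\ell)\circ\big(Z\,\mathrm I+X_\ell\,\sigma(\mathcal K_\ell+b_\ell)\big),\qquad \ell=1,\dots,L.$$

The output is the last channel. Each $f_\ell$ is a pointwise perceptron with $m\ge1$ hidden layers of width $w$. For sNO, $Z=0$ and all $X_\ell=1$. For sNO+εI, $Z=1$ and $(X_\ell)\in\{0,1\}^L$ is any fixed realization of the stochastic depth mask. We set

$$\Lambda=\prod_{\ell=1}^L(Z+X_\ell C_w^{m+1}C_\sigma^m)(Z+X_\ell C_kC_\sigma).$$

Each choice of architecture and constants defines a class $\mathscr G$ of $\Lambda$-Lipschitz operators. We say that $\mathscr G$ has *regular kernels* if we also require all kernel entries to be bounded by $C_r$ and $C_r$-Lipschitz on $D\times D$, for a fixed $C_r>0$. This restriction is imposed only where stated.

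**Remark 2.1.** The networks in [1, Section 2] have biases, while the formal classes in [1, Section 8] omit them. We treat both cases. Regular kernels are assumed in [1], but their constants do not enter (1.1). We do not assume bounded inputs.

### 2.2. Whittle–Matérn fields

Let $(e_j)_{j\in\mathbb Z^d}$ be the real Fourier basis, with the cosine and sine of frequency $j$ indexed by $\pm j$. Let $g_j$ be independent standard normal variables. For an even, nonnegative, summable sequence $r$, denote by $\mathcal N(r)$ the law of $\sum_j\sqrt{r_j}\,g_je_j$. This field has variance $\sum_jr_j$ at every point.

The training measure is $\mu=\mathcal N(\lambda)$, where

$$\lambda_j=(\kappa+j^\top Aj)^{-\nu-d/2},\qquad \kappa,\nu>0,$$

and $A$ is symmetric positive definite. Its *principal symbol* is $h(\xi)=(\xi^\top A\xi)^{-\nu-d/2}$. Its Cameron–Martin norm is given by $\|u\|_{\mathcal H}^2=\sum_j u_j^2/\lambda_j$, where $u_j=\langle u,e_j\rangle$. The test measure $\mu'$ has the same form, with primed parameters.

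Periodizing an isotropic field of variance $s^2$ and correlation length $l$ gives $h(\xi)\propto s^2l^{-2\nu}|\xi|^{-2\nu-d}$. Hence any change of $l$ at fixed $s$ changes $h$.

## 3. Out-of-distribution bounds without the Wasserstein term

### 3.1. Preliminaries

We measure errors by

$$\mathcal E_\mu(G,G^\star)=\big(\mathbb E_{a\sim\mu}\|G(a)-G^\star(a)\|^2\big)^{1/2}.$$

If $\phi$ is a $1$-Lipschitz function on $L^2(D)$, $a\sim\mathcal N(r)$ and $\max_j r_j\le\epsilon^2$, then the Gaussian Poincaré and concentration inequalities [3] give

$$\operatorname{Var}\phi(a)\le\epsilon^2,\qquad \mathbb P\big(|\phi(a)-\mathbb E\phi(a)|\ge t\big)\le2e^{-t^2/(2\epsilon^2)}.\tag{3.1}$$

For summable weights $\rho_j\ge0$, the exponential moment at $1/(4\max_j\rho_j)$ gives

$$\mathbb P\Big(\sum_j\rho_jg_j^2>2\sum_j\rho_j+t\Big)\le e^{-t/(4\max_j\rho_j)}.\tag{3.2}$$

We also use $\lambda_j\asymp\langle j\rangle^{-2\nu-d}$ and $\sum_{|j|>T}\lambda_j\asymp T^{-2\nu}$ for $T\ge1$.

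### 3.2. Out-of-distributional generalization

Table 1 defines the exponents. Its last column evaluates them at the smoothness values used in the experiments of [1].

| $i$ | $\theta_i$ | $\gamma_i$ | $\gamma_i$ for $d=2$, $\nu=1$, $\nu'=\frac12,1,\frac72$ |
|---|---|---|---|
| 1 | $\max\{d+2(\nu-\nu'),\ d\nu'/\nu\}$ | $(\nu'+d/2)/\theta_1$ | $\frac12,\ 1,\ \frac9{14}$ |
| 2 | $d+2(\nu-\nu')_+$ | $(\min\{\nu,\nu'\}+d/2)/\theta_2$ | $\frac12,\ 1,\ 1$ |
| 3 | $d\max\{1,\ \nu'/(\nu+d/2)\}$ | $(\nu'+d/2)/\theta_3$ | $\frac34,\ 1,\ \frac97$ |
| 4 | $\theta_2$ | $\gamma_2+1/\theta_2$ | $\frac56,\ \frac32,\ \frac32$ |

*Table 1: Out-of-distribution exponents.*

**Theorem 3.1 (Transfer inequality).** Let $G,G^\star\in\mathscr G$ satisfy $\mathcal E_\mu(G,G^\star)\le\delta\Lambda$, where $0<\delta\le1/2$. Then

$$\mathcal E_{\mu'}(G,G^\star)\le C\Lambda\,\big(\log(1/\delta)\big)^{-\gamma}$$

in each of the following cases.

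(i) $\gamma=\gamma_1$, for every class.

(ii) $\gamma=\gamma_2$, for sNO.

(iii) $\gamma=\gamma_3$, if $C_b=0$, $\sigma$ is positively homogeneous and $\nu'\ne\nu+d/2$.

(iv) $\gamma=\gamma_4$, for sNO with regular kernels.

In (i)–(iii), $C$ depends only on $\mu$ and $\mu'$. In (iv), it also depends on the class.

Since $\mu$ and $\mu'$ are usually mutually singular, we cannot change measure directly. We first replace the high frequencies of a test field by another Gaussian field with the same pointwise variance. The network hardly notices the replacement, and the new law has a controlled density with respect to $\mu$.

### 3.3. Derivation of Theorem 3.1

Put $F=(G-G^\star)/(2\Lambda)$. It is $1$-Lipschitz, and $\mathbb E_\mu\|F\|^2\le\delta^2$. Comparing $F(a)$ with $F$ at a sample from $\mu$ gives

$$\|F(a)\|\le C+\|a\|.\tag{3.3}$$

**Lemma 3.2 (Replacement of high frequencies).** Let $\zeta\sim\mathcal N(r)$ and $\zeta'\sim\mathcal N(r')$. Suppose that $\sum r_j=\sum r'_j=\tau$ and that all $r_j,r'_j\le\epsilon^2$. Then, for every $u\in L^2(D)$,

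$$\big(\mathbb E\|F(u+\zeta')\|^2\big)^{1/2}\le\big(\mathbb E\|F(u+\zeta)\|^2\big)^{1/2}+2\epsilon.$$

*Proof.* Fix $u,\tau,\epsilon$. Say that a possibly vector-valued operator $V$ has *type* $(\alpha,\beta)$ if there is a measurable function $\Psi(x,t)$, which is $\beta$-Lipschitz in $t$ and has $\Psi(\cdot,0)\in L^2$, such that

$$\big(\mathbb E\|V(u+\zeta)-\Psi(\cdot,\zeta(\cdot))\|^2\big)^{1/2}\le\alpha\epsilon.$$

The same $\Psi$ must work for every spectrum $r$ with sum $\tau$ and maximum at most $\epsilon^2$.

The identity has type $(0,1)$. Types add under sums of operators. A pointwise Lipschitz map multiplies both entries by its Lipschitz constant.

If $V$ has type $(\alpha,\beta)$, then $\mathcal KV$ has type $(C_k(\alpha+\beta),0)$. To see this, put $\bar\Psi(x)=\mathbb E\Psi(x,\sqrt\tau g_0)$. For $\varphi\in L^2$, the map $\zeta\mapsto\langle\varphi,\Psi(\cdot,\zeta)\rangle$ is $\beta\|\varphi\|$-Lipschitz, and its mean is $\langle\varphi,\bar\Psi\rangle$. Apply (3.1) with $\varphi$ equal to each row of the kernel $k(x,\cdot)$, then sum over rows and integrate in $x$. This gives

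$$\mathbb E\big\|\mathcal K\big(\Psi(\cdot,\zeta)-\bar\Psi\big)\big\|^2\le\beta^2\epsilon^2\|\mathcal K\|_{\rm HS}^2.\tag{3.4}$$

The claim follows, with $\mathcal K\bar\Psi$ as the new function.

Thus $\alpha+\beta$ obeys the same rules that produce the Lipschitz bound $\Lambda$. Consequently $F$ has a type with $\alpha\le1$. For the corresponding $\Psi$, the quantity

$$\mathbb E\|\Psi(\cdot,\zeta)\|^2=\int_D\mathbb E\,\Psi(x,\sqrt\tau g_0)^2\,dx$$

is the same for $\zeta$ and $\zeta'$. The triangle inequality concludes the proof. ∎

**Lemma 3.3 (Change of measure).** Let $T\ge1$ and $\tau,\eta>0$ satisfy

$$\eta\sum_{|j|>T}\lambda_j\le\tau/2.\tag{3.5}$$

Assume that $\eta=1$ or that $F$ is positively homogeneous. There is a spectrum $r$ with

$$\sum_j r_j=\tau,\qquad r_j\le C\tau T^{-d}\min\{1,\langle j\rangle^2/T^2\},$$

such that, for $\zeta\sim\mathcal N(r)$ and every $u=P_Tu$,

$$\mathbb E\|F(u+\zeta)\|^2\le C(1+\tau+\|u\|^2)e^{-cT^d}+\eta\delta^2\exp\Big(\frac{\|u\|_{\mathcal H}^2+C\tau T^{2\nu+d}}{\eta}\Big).$$

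*Proof.* Set $r_j=\eta\lambda_j$ for $|j|>T$ and $r_j=\varrho\langle j\rangle^2$ for $|j|\le T$, choosing $\varrho$ so that the sum is $\tau$. By (3.5), $\varrho\asymp\tau T^{-d-2}$ and $\eta\le C\tau T^{2\nu}$. This proves the bound on $r_j$.

Let $\pi$ be the law of $u+\zeta$, and let $\mu_\eta=\mathcal N(\eta\lambda)$. These product measures agree in the coordinates $|j|>T$, so

$$\log\frac{d\pi}{d\mu_\eta}(u+\zeta)\le\sum_{|j|\le T}\frac{u_j^2+r_jg_j^2}{\eta\lambda_j}+\frac12\sum_{|j|\le T}\log\frac{\eta\lambda_j}{r_j}.$$

For $|j|\le T$ we have

$$r_j/\lambda_j\le C\tau T^{2\nu},\qquad \eta\lambda_j/r_j\le C(T/\langle j\rangle)^{2\nu+d+2}.$$

The logarithmic sum is therefore at most $CT^d\le C\eta^{-1}\tau T^{2\nu+d}$. By (3.2), $\sum_{|j|\le T}g_j^2\le CT^d$ outside an event of probability $e^{-cT^d}$. Outside that event, the density is bounded by the exponential in the statement.

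By assumption, $\mathbb E_{\mu_\eta}\|F\|^2\le\eta\delta^2$, which gives the second term. On the exceptional event, use (3.3) and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.1.* Put $S=\log(1/\delta)$. By (3.3), we may assume that $S$ is large. Call an event *negligible* if its probability is $O(e^{-S^c})$ for some $c>0$. By (3.3), such an event contributes less than any power of $1/S$ to $\mathbb E_{\mu'}\|F\|^2$.

Draw $a\sim\mu'$ and write $a=u+\zeta'$, where $u=P_Ma$. Then

$$\|u\|_{\mathcal H}^2=\sum_{|j|\le M}\rho_jg_j^2,\qquad \rho_j=\lambda_j'/\lambda_j\asymp\langle j\rangle^{2(\nu-\nu')}.$$

By (3.2),

$$\mathbb P\big(\|u\|_{\mathcal H}^2>CM^{\theta_2}\big)\le e^{-cM^d}.\tag{3.6}$$

For (i) and (iii), take $\tau=\sum_{|j|>M}\lambda'_j\asymp M^{-2\nu'}$. Suppose that $T\ge M$ and $\eta$ satisfy the hypotheses of Lemma 3.3. Then $\zeta$ and $\zeta'$ both have pointwise variance $\tau$ and spectra bounded by $CM^{-2\nu'-d}$. The two lemmas give

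$$\mathbb E\big[\|F(a)\|^2\mid u\big]\le C(1+\|u\|^2)M^{-2\nu'-d}+2\eta\delta^2\exp\Big(\frac{\|u\|_{\mathcal H}^2+C\tau T^{2\nu+d}}\eta\Big).\tag{3.7}$$

Below, $B\ge1$ is a constant large enough for (3.5), and $c_0>0$ is then chosen small enough.

**Case (i).** Take $\eta=1$, $T=BM^{\max\{1,\nu'/\nu\}}$ and $M=(c_0S)^{1/\theta_1}$. We have $\tau T^{2\nu+d}\asymp M^{\theta_1}$ and $\theta_2\le\theta_1$. By (3.6), the exponential in (3.7) is at most $e^S$ outside a negligible event. Since $\delta^2=e^{-2S}$, we obtain $\mathbb E_{\mu'}\|F\|^2\le CS^{-2\gamma_1}$.

**Case (iii).** Now $F$ is positively homogeneous. Take

$$T=BM^{\theta_3/d},\qquad \eta=M^{2\nu\theta_3/d-2\nu'},$$

so that $\eta^{-1}\tau T^{2\nu+d}\asymp M^{\theta_3}$.

Suppose first that $\nu'<\nu+d/2$. The weights $\rho_j/\eta\asymp(M/\langle j\rangle)^{2(\nu'-\nu)}$, for $|j|\le M$, have sum $O(M^d)$ and maximum $O(M^{d-c})$. Choose $M=(c_0S)^{1/d}$. By (3.2), $\|u\|_{\mathcal H}^2/\eta\le CM^d$ outside a negligible event. Since $\eta$ is a power of $M$, we conclude as in (i).

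Suppose next that $\nu'>\nu+d/2$. Then $\eta=M^{-\theta_3}$ and $\sum_j\rho_j<\infty$. We let the cutoff depend on the lowest frequencies:

$$M_0=S^{1/(2\theta_3)},\qquad Y=1+\|P_{M_0}a\|_{\mathcal H}^2,\qquad M=(c_0S/Y)^{1/\theta_3}.$$

By (3.2), $Y$ has exponential tails uniformly in $S$, and the event $\|(I-P_{M_0})a\|_{\mathcal H}>1$ is negligible. Hence $M\ge M_0$ and $\|P_Ma\|_{\mathcal H}^2\le Y$ outside a negligible event.

Condition on $P_{M_0}a$, and then on $P_Ma$. When these two inequalities hold, (3.7) applies and its exponential is at most $e^S$. Finally,

$$\mathbb E\big[(1+\|a\|^2)M^{-2\nu'-d}\big]\le CS^{-2\gamma_3}.$$

**Cases (ii) and (iv).** An sNO has the form $H\circ\mathcal K$, where $\|\mathcal K\|_{\rm HS}\le C_k$ and $H$ is $\Lambda/C_k$-Lipschitz. For any $\zeta\sim\mathcal N(r)$, we have $\mathbb E\|\mathcal K\zeta\|^2=\sum_jr_j\|\mathcal Ke_j\|^2$. Therefore

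$$\mathbb E\|F(u+\zeta)-F(u)\|^2\le\max_jr_j.\tag{3.8}$$

For regular kernels, Parseval's identity in the second variable gives $\sum_j\langle j\rangle^2\|\mathcal Ke_j\|^2\le C$. The right side of (3.8) can then be replaced by $C\max_jr_j/\langle j\rangle^2$.

Apply Lemma 3.3 with $\eta=1$, $T=M=(c_0S)^{1/\theta_2}$ and $\tau=2\sum_{|j|>M}\lambda_j$. Its exponential is at most $e^S$ outside the event in (3.6). Use (3.8) twice to pass from $F(u+\zeta')$ to $F(u)$, and then to $F(u+\zeta)$. The root mean square cost is $O(M^{-\min\{\nu,\nu'\}-d/2})$, with an extra factor $M^{-1}$ for regular kernels. This proves (ii) and (iv). ∎

### 3.4. The Helmholtz operator as target

Let $d\in\{2,3\}$ and identify $D$ with the unit cube. The wave speed is $\mathrm T(a)$ in $D$ and $1$ outside, where $\mathrm T:\mathbb R\to[c_-,c_+]$ is Lipschitz and $c_->0$. At a fixed frequency $\omega>0$, the wavefield solves

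$$p=p_0+\Gamma(qp),\qquad q=\omega^2\big(\mathrm T(a)^{-2}-1\big).$$

Here $p_0\in L^\infty(D)$ is the incident field, and $\Gamma$ is convolution with the outgoing fundamental solution.

**Proposition 3.4.** Theorem 3.1(i) remains true for $G^\star(a)=\operatorname{Re}p$ or $\operatorname{Im}p$, with $\Lambda$ replaced by $\Lambda+C_H$. The constant $C_H$ depends only on $d$, $\omega$, $\mathrm T$ and $p_0$.

*Proof.* The operator $\Gamma$ is Hilbert–Schmidt and maps $L^2(D)$ boundedly to $L^\infty(D)$. For every bounded real $q$, the operator $I-\Gamma q$ is invertible on $L^2(D)$ [4].

These inverses are uniformly bounded when $\|q\|_\infty$ is bounded. Otherwise there would be $q_n\rightharpoonup q$ weak-* and unit vectors $v_n$ with $(I-\Gamma q_n)v_n\to0$. By compactness of $\Gamma$, a subsequence of $(v_n)$ would converge to a nonzero solution of $v=\Gamma(qv)$. It follows that $\|p_q\|_\infty\le C$.

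The identity

$$p_q-p_{\bar q}=(I-\Gamma q)^{-1}\Gamma\big((q-\bar q)p_{\bar q}\big)$$

shows that $G^\star$ is Lipschitz. For $a=u+\zeta$, take $\bar q(x)=\mathbb Eq(x)$, which depends only on $u$ and $\tau$. Applying (3.4) to the Hilbert–Schmidt operator $v\mapsto\Gamma(p_{\bar q}v)$ shows that $G^\star$ has type $(C_H,0)$. The proof of (i) uses only these two properties of $G^\star$. ∎

## 4. Analysis of the minimax out-of-distribution error

### 4.1. Preliminaries

A learner observes $(a_i,G^\star(a_i))$ for independent $a_1,\dots,a_N\sim\mu$. It knows $\mu$, $\mu'$ and $\mathscr G$, and may return any measurable operator $\widehat G$. Define

$$\mathfrak M_N=\inf_{\widehat G}\ \sup_{G^\star\in\mathscr G}\ \mathbb E\,\mathcal E_{\mu'}(\widehat G,G^\star).$$

Throughout this section and the appendix, **$\sigma$ is the ReLU, $w\ge7$, and there are at least two hidden layers or active blocks.** Estimates hold for large $N$, with constants depending on $\mathscr G$, $\mu$ and $\mu'$.

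### 4.2. Related works

For the class of all Lipschitz operators, rates are slower than algebraic even in distribution [5, 6]. Our classes are learnable at an algebraic rate in distribution, so the logarithm below is caused by the shift. Algebraic OOD rates are known, under suitable assumptions, for linear operators [7] and for holomorphic operators [8]. Inequalities between source and target errors are a standard way to describe transfer [9].

The exponent $\theta_1$ is familiar from the concentration function of Gaussian priors [10, 11]. That function describes what Lipschitz continuity alone would give, namely the exponent $\nu'/\theta_1$. The additional $d/2$ in the numerator comes from Lemma 3.2. Replacing a rapidly varying coefficient by its mean under an integral operator is a classical idea in stochastic homogenization; see [12]. The role of $s^2l^{-2\nu}$ in the equivalence of Matérn measures is due to Zhang [13].

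### 4.3. Sharp rates

**Theorem 4.1 (Minimax OOD error).** We have $\mathfrak M_N\asymp(\log N)^{-\gamma}$ in each of the following cases.

(i) $\gamma=\gamma_1$, for NO and sNO+εI, if $C_b>0$ and $h'\ne h$.

(ii) $\gamma=\gamma_2$, for sNO, if $C_b>0$ and $h'\ne h$.

(iii) $\gamma=\gamma_3$, for NO and sNO+εI, if $C_b=0$, $h'/h$ is not constant and $\nu'\ne\nu+d/2$.

(iv) $\gamma=\gamma_4$, for sNO with regular kernels, if $C_b>0$ and $h'\ne h$.

The upper bounds are attained by any learner that returns a member of $\mathscr G$ with mean squared training error at most $1/N$.

**Theorem 4.2 (Regular kernels for NO and sNO+εI).** Impose regular kernels in case (i) or (iii) above, and let $i=1$ or $3$ accordingly. Then

$$c(\log N)^{-(\nu'+d+1)/\theta_i}\le\mathfrak M_N\le C(\log N)^{-\gamma_i}.$$

If $C_b>0$ and $\mu'$ is replaced by the point mass at $a=0$, then $\mathfrak M_N\asymp(\log N)^{-\nu/d}$.

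**Proposition 4.3 (Algebraic rates).** We have $\mathfrak M_N\le CN^{-c}$ for some $c>0$ if $\mu'=\mu$. For $d\le3$, the same holds if $h'=h$, and also if $C_b=0$ and $h'/h$ is constant. For $d\le3$, the measures $\mu$ and $\mu'$ are equivalent exactly when $h'=h$.

The proofs are in Appendix A. For the lower bounds, we build a network that measures the amplitude of a range of frequencies and applies a threshold. With probability at least $1/2$, it vanishes on the whole training set. Its mean under the test law is a negative power of $\log N$. These lower bounds also hold for the mean error $\mathbb E_{\mu'}\|\widehat G-G^\star\|$, which corresponds to a Lipschitz loss as in [1].

### 4.4. Comparison among architectures

Assume $C_b>0$.

1. **Smoother test fields can be harder.** For $\nu'>\nu$, we have $\gamma_1=\nu/d+\nu/(2\nu')$. This decreases to the exponent $\nu/d$ of (1.1) as $\nu'\to\infty$, and so do both exponents in Theorem 4.2. For NO and sNO+εI, a bound without the Wasserstein term therefore cannot have a better exponent than $\nu/d$ for all smoother test laws, even with regular kernels.

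2. **Skip connections affect the rate.** For $\nu'>\nu$, we have $\gamma_2=\nu/d+1/2>\gamma_1$. A local path lets a network implement a multiple of the high-pass filter $I-P_M$, which is not Hilbert–Schmidt. In (1.1), the architectures differ only by constants.

3. **Stochastic depth affects the constant.** Every mask with at least two active blocks gives the exponent $\gamma_1$.

## 5. Summary and discussion

For the periodic Whittle–Matérn shifts and targets considered here, the Wasserstein term in (1.1) can be removed, but the logarithmic rate then cannot. In the cases of Theorem 4.1, accuracy $\epsilon$ requires only polynomially many samples in distribution, and $\exp(\Theta(\epsilon^{-1/\gamma}))$ samples out of distribution.

The lower bounds concern worst-case ReLU targets. They do not assert that the Helmholtz operator itself is this hard to extrapolate, and they do not cover smooth activations. We have not determined the exact exponent for NO and sNO+εI with regular kernels, for sNO without biases, or in the bias-free critical case $\nu'=\nu+d/2$.

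## Appendix A. Proofs for Section 4

### A.1. Upper bounds

The next lemma adapts the usual layer-by-layer Rademacher argument [14].

**Lemma A.1.** Any learner returning $\widehat G\in\mathscr G$ with mean squared training error at most $1/N$ satisfies

$$\mathbb E\,\mathcal E_\mu(\widehat G,G^\star)^2\le C\sqrt{\log N/N}.$$

*Proof.* For $V\subset\mathbb R^N$, put $\mathfrak R(V)=\mathbb E_\varepsilon\sup_{z\in V}|N^{-1}\sum_i\varepsilon_iz_i|$, with independent uniform signs $\varepsilon_i$. This quantity is subadditive and is unchanged by taking closed absolutely convex hulls. Applying a $K$-Lipschitz function that vanishes at zero to each coordinate multiplies it by at most $2K$ [14].

Fix the sample, whose fields are almost surely continuous. Let $V_0$ consist of $(1,\dots,1)$ and the vectors $(a_i(x))_{i\le N}$ for $x\in D$. For a pair of networks, put

$$t(x)=1+\sum_k\|k(x,\cdot)\|,$$

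where the sum runs over all their kernels. Then $\|t\|\le C$.

For each intermediate scalar channel $v$, consider the vectors $\big(v(a_i)(x)/t(x)\big)_{i\le N}$, over all parameters and all $x$ with $t(x)<\infty$. We claim that they form a set of complexity at most $C\mathfrak R(V_0)$, with entries bounded by $CU$, where $U=1+\max_i\|a_i\|_\infty$.

The claim holds for inputs and biases. It is preserved by bounded linear combinations, and by the ReLU because the ReLU is positively homogeneous. It is also preserved by integral operators, since

$$\frac{\mathcal Kv(x)}{t(x)}=\int_D\frac{k(x,y)t(y)}{t(x)}\,\frac{v(y)}{t(y)}\,dy,\qquad \int_D\frac{|k(x,y)|t(y)}{t(x)}\,dy\le\|t\|.$$

Finally, $\|G(a)-G^\star(a)\|^2$ is the integral of $\big((G(a)-G^\star(a))/t\big)^2$ against $t^2$. The squared losses therefore have complexity at most $CU\mathfrak R(V_0)$.

Gaussian tails give $\mathbb EU^2\le C\log N$. Since $N^{-1/2}\sum_i\varepsilon_ia_i$ has law $\mu$, we also have $\mathbb E\,\mathfrak R(V_0)^2\le C/N$. Symmetrization and the Cauchy–Schwarz inequality finish the proof. ∎

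A measurable learner of this kind exists: take the first suitable member of a countable dense set of parameters.

By Markov's inequality, $\mathcal E_\mu(\widehat G,G^\star)\le\Lambda N^{-1/8}$ outside an event of probability $O(N^{-1/5})$. Moreover, $\mathcal E_{\mu'}$ is uniformly bounded on $\mathscr G\times\mathscr G$. Theorem 3.1 with $\delta=N^{-1/8}$ now gives the upper bounds in Theorems 4.1 and 4.2 for Whittle–Matérn test laws.

For the point mass at zero, apply Lemma 3.3 with $u=0$, $\eta=1$, $\tau=2\sum_{|j|>T}\lambda_j$ and $T^d=c_0\log N$. It gives

$$\|F(0)\|\le\sqrt\tau+\big(\mathbb E\|F(\zeta)\|^2\big)^{1/2}\le C(\log N)^{-\nu/d}.$$

### A.2. Threshold networks

Consider functionals of the form

$$\Phi(a)=\big(\|Q_1a\|_1-\|Q_2a\|_1+t\big)_+,\qquad Q_i=\iota_iI+K_i,\tag{A.1}$$

where $\iota_i\in\{0,1\}$, the $K_i$ are integral operators, and $t$ lies in a fixed bounded interval. We regard $\Phi(a)$ as a constant function on $D$.

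**Lemma A.2 (Realization).** Let $0<s\le1$ satisfy $s\|K_i\|_{\rm HS}\le1$. Assume $t=0$ if $C_b=0$, and $\iota_1=\iota_2=0$ for sNO. For regular kernels, assume also that the kernels of $sK_i$ are bounded by $1$ and $1$-Lipschitz. Then $cs\Phi\in\mathscr G$, for a constant $c>0$ independent of $s$ and $\Phi$.

*Proof.* Each step below is multiplied by a small fixed positive constant to meet the norm constraints.

For NO, the first layer computes the four channels $(\pm sQ_ia)_+$. Since $|z|=z_++(-z)_+$, a second layer with a constant kernel and a bias computes $s\Phi$. Later layers pass on this nonnegative constant.

For the sequential classes, the integral step of the first active block writes $(\pm sK_ia)_+$ into channels 2–5. Its perceptron writes $s(|Q_1a|-|Q_2a|)$ into channel 6. If $\iota_i=1$, it uses the copy of $a$ that the skip connection keeps in channel 1. The next active integral step writes $s\Phi$ into the last channel, using a constant kernel. For sNO+εI, all remaining parameters are zero. For sNO, the remaining steps pass on the constant. ∎

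**Lemma A.3 (Two-point bound).** If $cs\Phi\in\mathscr G$ and $\mu(\Phi\ne0)\le1/(2N)$, then $\mathfrak M_N\ge cs\,\mathbb E_{\mu'}\Phi/4$.

*Proof.* Both $0$ and $cs\Phi$ belong to $\mathscr G$. With probability at least $1/2$, they generate the same training data. On that event, the learner's mean errors for the two targets sum to at least $cs\,\mathbb E_{\mu'}\Phi$. ∎

Let $Q$ be a Fourier multiplier with a bounded real even symbol $(q_j)$. By stationarity,

$$\mathbb E_\mu\|Qa\|_1=\Big(\frac2\pi\sum_jq_j^2\lambda_j\Big)^{1/2}.\tag{A.2}$$

By (3.1), $\|Qa\|_1$ concentrates around this mean with $\epsilon^2=\max_jq_j^2\lambda_j$.

Let $\Omega\subset\mathbb R^d$ be a closed axis-parallel cube disjoint from $-\Omega$. Let $Q_\Omega$ have an even symbol equal to $\pm1$ on $M(\Omega\cup-\Omega)\cap\mathbb Z^d$ and zero elsewhere. As $M\to\infty$, Riemann sums give

$$\mathbb E_\mu\|Q_\Omega a\|_1=(m_\Omega+o(1))M^{-\nu},\qquad m_\Omega=\Big(\frac4\pi\int_\Omega h\Big)^{1/2}.\tag{A.3}$$

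The same holds with primes. Concentration gives

$$\mu\big(\big|\|Q_\Omega a\|_1-\mathbb E_\mu\|Q_\Omega a\|_1\big|\ge t\big)\le2\exp(-ct^2M^{2\nu+d}).\tag{A.4}$$

We choose the signs from the Rudin–Shapiro sequence $(\epsilon_n)$, which satisfies $|\sum_{n=1}^{K}\epsilon_ne^{2\pi inx}|\le5\sqrt K$ for all $K$ and $x$ [15]. Use tensor products of this sequence on $M\Omega\cap\mathbb Z^d$, and extend evenly. The kernel of $Q_\Omega$ is then $O(M^{d/2})$. By Bernstein's inequality for trigonometric polynomials, its Lipschitz constant is $O(M^{d/2+1})$.

**Lemma A.4 (Small high-frequency amplitude).** There is $c>0$ such that, for $M\ge1$ and $0<t\le cM^{-\nu}$,

$$\mu\big(\|(I-P_M)a\|_1\le t\big)\le2\exp(-ct^{-d/\nu}).$$

For $0<t\le c$, the same bound holds for $\mu(\|a\|_1\le t)$.

*Proof.* Fix a nonzero smooth real even function $\chi$ supported in $\{1<|\xi|<2\}$. By Poisson summation, the multipliers $V_T$ with symbols $\chi(j/T)$ have $L^1$ operator norm at most some $C_1$. By (A.2), $\mathbb E_\mu\|V_Ta\|_1\ge c_1T^{-\nu}$ for large $T$.

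Choose $T$ by $c_1T^{-\nu}=2C_1t$. If $c$ is small enough, then $T$ is large and $T\ge M$, so $V_T(I-P_M)=V_T$. Either event in the statement therefore forces $\|V_Ta\|_1$ to be at most half its mean. By (3.1), this has probability at most $2e^{-c'T^d}$. ∎

### A.3. Lower bounds in Theorems 4.1 and 4.2

We construct four functionals of the form (A.1), for large $M$. In each case, the lower bound on $\mathbb E_{\mu'}\Phi$ follows from Jensen's inequality.

**One band.** Suppose that $h'\ne h$. If $\nu=\nu'$, choose $\Omega$ with $m_\Omega\ne m'_\Omega$. Otherwise choose any $\Omega$. By (A.3), the means of $\|Q_\Omega a\|_1$ under $\mu$ and $\mu'$ differ by a quantity of order $M^{-\min\{\nu,\nu'\}}$. Let $t$ be their midpoint, and put

$$\Phi(a)=\big(\pm(\|Q_\Omega a\|_1-t)\big)_+,$$

with the sign that makes the argument have positive mean under $\mu'$. By (A.4),

$$\mathbb E_{\mu'}\Phi\ge cM^{-\min\{\nu,\nu'\}},\qquad \mu(\Phi\ne0)\le2e^{-cM^{\theta_2}}.\tag{A.5}$$

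**High-pass filter.** Suppose that $\nu'>\nu$. Put $t=2\,\mathbb E_{\mu'}\|(I-P_M)a\|_1\asymp M^{-\nu'}$ and

$$\Phi(a)=\big(t-\|(I-P_M)a\|_1\big)_+.$$

Since $t=o(M^{-\nu})$ and $\theta_1=d\nu'/\nu$, Lemma A.4 gives

$$\mathbb E_{\mu'}\Phi\ge cM^{-\nu'},\qquad \mu(\Phi\ne0)\le2e^{-cM^{\theta_1}}.\tag{A.6}$$

**Two bands, without bias.** Suppose that $h'/h$ is not constant. Small cubes around two points where this ratio differs give $\Omega_1$, $\Omega_2$ and $\beta>0$ with

$$m_{\Omega_1}/m_{\Omega_2}<\beta<m'_{\Omega_1}/m'_{\Omega_2}.$$

Put $\Phi(a)=(\|Q_{\Omega_1}a\|_1-\beta\|Q_{\Omega_2}a\|_1)_+$. The argument has mean at most $-cM^{-\nu}$ under $\mu$, and at least $cM^{-\nu'}$ under $\mu'$. By (A.4),

$$\mathbb E_{\mu'}\Phi\ge cM^{-\nu'},\qquad \mu(\Phi\ne0)\le4e^{-cM^d}.\tag{A.7}$$

**High-pass filter, without bias.** Suppose that $\nu'>\nu+d/2$. With $t$ as in (A.6) and $\beta=1/\mathbb E_{\mu'}\|P_0a\|_1$, put

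$$\Phi(a)=\big(\beta t\|P_0a\|_1-\|(I-P_M)a\|_1\big)_+.$$

If $\Phi(a)\ne0$, then either $\|P_0a\|_1>M^{\theta_3/2}$ or

$$\|(I-P_M)a\|_1\le CM^{\theta_3/2-\nu'}=CM^{-\nu\theta_3/d}.$$

The first event is a scalar Gaussian tail. Lemma A.4 applies to the second, because $\theta_3>d$. Hence

$$\mathbb E_{\mu'}\Phi\ge cM^{-\nu'},\qquad \mu(\Phi\ne0)\le4e^{-cM^{\theta_3}}.\tag{A.8}$$

**Conclusion.** Each $K_i$ above is a multiplier with a uniformly bounded symbol supported in $\{|j|\le CM\}$. Lemma A.2 therefore applies with $s\asymp M^{-d/2}$. Let $\theta$ be the power of $M$ in the relevant probability bound, and take $M=(C\log N)^{1/\theta}$ with $C$ large. Then Lemma A.3 applies, and gives the lower bounds of Theorem 4.1 as follows.

- For (i), use (A.5) if $\nu'\le\nu$, and (A.6) otherwise.
- For (ii), use (A.5), which needs no local path.
- For (iii), use (A.7) if $\nu'<\nu+d/2$, and (A.8) otherwise.
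- For (iv), use (A.5) with $s\asymp M^{-d/2-1}$, which the Rudin–Shapiro signs allow.

In all four constructions, the kernels and their Lipschitz constants are $O(M^{d+1})$. Taking $s\asymp M^{-d-1}$ gives the first lower bound of Theorem 4.2.

For the point mass at zero, take $\Phi(a)=(t-\|a\|_1)_+$, with $s=1$ and $t=c(\log N)^{-\nu/d}$ for small $c$. Then $\Phi(0)=t$, and Lemmas A.2–A.4 apply. ∎

### A.4. Proof of Proposition 4.3

The case $\mu'=\mu$ is Lemma A.1. Let $d\le3$ and $\rho_j=\lambda'_j/\lambda_j$. By the Feldman–Hájek theorem [3], the two measures are equivalent exactly when $\sum_j(\rho_j-1)^2<\infty$. This fails if $h'\ne h$, because $\rho_j$ does not tend to $1$. It holds if $h'=h$, because then $\rho_j=1+O(\langle j\rangle^{-2})$.

In the latter case, for $p>1$ close enough to $1$,

$$\mathbb E_\mu\Big(\frac{d\mu'}{d\mu}\Big)^p=\prod_j\rho_j^{(1-p)/2}\big(p-(p-1)\rho_j\big)^{-1/2}<\infty,$$

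since each factor is $1+O((\rho_j-1)^2)$. Let $p'$ be the conjugate exponent and $E(a)=\|\widehat G(a)-G^\star(a)\|$. Every moment of $E$ under $\mu$ is bounded uniformly over the class. The Hölder and Cauchy–Schwarz inequalities give

$$\mathbb E_{\mu'}E^2\le C\big(\mathbb E_\mu E^{2p'}\big)^{1/p'}\le C\big(\mathbb E_\mu E^2\big)^{1/(2p')}.$$

Lemma A.1 now yields an algebraic rate.

If $C_b=0$ and $h'/h$ is constant, rescale the test field so that its principal symbol is $h$. By positive homogeneity, this changes the error by a fixed factor. ∎
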